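# A short derivation of the influence function of principal factor analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the formulas of Pison, Rousseeuw, Filzmoser and Croux for the influence function of principal factor analysis (PFA), at a factor model with loadings of full rank. Multiplying by one orthogonal and one oblique projector turns the first-order equations into an exact linear system for the change in the specific variances. The influence function follows on dividing by the amount of contamination. The same step proves its existence when the model is identified, the specific variances are positive and the limiting system is nonsingular. The common and specific parts are treated without eigenvectors, so tied eigenvalues are allowed. We also recover the known consequences for PFA based on the minimum covariance determinant at elliptical distributions.

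## 1. Introduction

Principal factor analysis approximates a scatter matrix, in the least squares sense, by the sum of a matrix of low rank and a diagonal matrix. Its sensitivity to outliers depends on the scatter matrix that is used. Tanaka and Odaka [12] obtained its influence function for the classical covariance matrix. Pison et al. [8] treated a general scatter functional, with the minimum covariance determinant (MCD) estimator [9] in mind. Their main theoretical result [8, (4.5)–(4.10)] is a linear system for the influence function of the specific variances, together with formulas for the common part and its eigenvalues and eigenvectors. The proof takes differentiability for granted, applies a perturbation lemma of Sibson [11] to each eigenpair, and eliminates the eigenpairs again in an appendix.

Other routes are available. Hu et al. [6] differentiate the estimating equations implicitly with respect to all the loadings. One can also appeal to the general theory of minimum discrepancy estimation (see Shapiro [10]). The shortest route known to us starts from the derivative of the best rank $k$ approximation (see, e.g., [13]), which Yeon and Anitescu [14] use for the present fitting problem. That derivative must itself be established, by spectral perturbation theory or from the geometry of the manifold of rank $k$ matrices. A further argument, such as the implicit function theorem, then shows that the fit is differentiable.

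The proof below replaces these ingredients by one matrix identity, Eq. (3.3), which is checked by multiplication and has no remainder term. Its components have precedents. Multiplying a perturbation by the old subspace on one side and the new one on the other is the device behind the $\sin\Theta$ theorems [3,7]. In maximum likelihood factor analysis, Fortin et al. [4] write the residual with the fitted projector on both sides and use its zero diagonal. The entrywise square of a residual matrix goes back to Anderson and Rubin [1]. Our contribution is the choice of two projectors that remove the true and the fitted common part simultaneously while preserving the residual. We claim no novelty for the limiting formulas.

Section 2 describes the model and the assumptions. Section 3 derives the influence function and applies it to classical and robust scatter matrices. Section 4 gives two examples, and Section 5 discusses zero specific variances. The appendix checks that our linear system is the one in [8].

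## 2. The factor analysis model

We write $\operatorname{dg}(X)$ for the vector of diagonal entries of $X$, $\operatorname{diag}(u)$ for the diagonal matrix with entries $u$, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean (Frobenius) norm. The $j$th diagonal entry of $X\operatorname{diag}(u)Y$ is $\sum_s X_{js}u_sY_{sj}$, so

$$\operatorname{dg}(X\operatorname{diag}(u)Y)=(X\circ Y')u. \tag{2.1}$$

Let $S$ be a functional whose values are symmetric $p\times p$ matrices. Let $G$ be a distribution at which the factor model holds:

$$S(G)=\Sigma=A_0+\operatorname{diag}(\Psi),\qquad A_0=\Lambda\Lambda'. \tag{2.2}$$

Here $\Lambda\in\mathbb R^{p\times k}$ has rank $k<p$, and $\Psi\ge0$ componentwise. Put

$$Q=I-\Lambda(\Lambda'\Lambda)^{-1}\Lambda'.$$

Call a pair $(A,P)$ *admissible* if $A$ is positive semidefinite of rank at most $k$ and $P\in\mathbb R^p$ is nonnegative. The PFA functional $(A(H),P(H))$ is an admissible pair minimizing

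$$\|S(H)-A-\operatorname{diag}(P)\|^2. \tag{2.3}$$

A minimizer exists, because the admissible pairs form a closed set on which

$$\|A\|^2+\|P\|^2\le\|A+\operatorname{diag}(P)\|^2. \tag{2.4}$$

If there are several minimizers, any one may be chosen.

Fix $x\in\mathbb R^p$ and let $G_t=(1-t)G+t\Delta_x$, where $\Delta_x$ is the point mass at $x$. The influence function [5] of a functional $T$ is

$$IF(x,T,G)=\lim_{t\downarrow0}\frac{T(G_t)-T(G)}{t}.$$

We assume throughout that $IF(x,S,G)$ exists. For $t>0$ let $S_t,A_t,P_t$ be the values at $G_t$, and let $E_t=S_t-A_t-\operatorname{diag}(P_t)$ be the residual. The first-order equations [8, (4.3), (4.4)] can be written as

$$E_tA_t=0,\qquad \operatorname{dg}(E_t)=0. \tag{2.5}$$

All that we need from the fit is the following.

**Condition (C).** $(A(G),P(G))=(A_0,\Psi)$, $A_t\to A_0$ as $t\downarrow0$, and (2.5) holds for small $t$.

The derivation in [8] presupposes (C), since it uses Fisher consistency, the first-order equations and the derivative of $A_t$.

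*Condition (C) holds automatically if $\Psi>0$ and the model is identified*, meaning that $(A_0,\Psi)$ is the only admissible pair with $A+\operatorname{diag}(P)=\Sigma$. Fisher consistency is then immediate. Comparison with $(A_0,\Psi)$ gives $\|E_t\|\le\|S_t-\Sigma\|\to0$, so $A_t+\operatorname{diag}(P_t)\to\Sigma$. The pairs $(A_t,P_t)$ are bounded by (2.4), and their only possible limit point is $(A_0,\Psi)$, so they converge to it. Next, replacing $A_t$ by $(I+sW)A_t(I+sW)'$ preserves admissibility. The derivative of (2.3) at $s=0$ is $-4\operatorname{tr}(W'E_tA_t)$ and vanishes for all $W$, whence $E_tA_t=0$. Finally, $\Psi>0$ implies $P_t>0$ for small $t$, and varying $P_t$ gives $\operatorname{dg}(E_t)=0$.

## 3. The influence function of PFA

### 3.1. The general formulas

Assume (C), and consider the change in the reduced scatter matrix,

$$M_t=S_t-\Sigma-\operatorname{diag}(P_t-\Psi)=A_t-A_0+E_t. \tag{3.1}$$

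We want to remove $A_t$ and $A_0$ from the right-hand side without changing $E_t$.

Let $U=A_t\Lambda$. Since $U\to\Lambda(\Lambda'\Lambda)$, the matrix $\Lambda'U$ is nonsingular for small $t$. Then $U$ has rank $k$, so its columns span the column space of $A_t$. Define

$$Q_t=I-U(U'U)^{-1}U',\qquad N_t=I-U(\Lambda'U)^{-1}\Lambda'. \tag{3.2}$$

Both matrices tend to $Q$. By construction $Q_tA_t=0$ and $\Lambda'N_t=0$, so also $A_0N_t=0$. As $E_t$ is symmetric and $E_tU=0$ by (2.5), we have $Q_tE_t=E_t=E_tN_t$. Therefore

$$\boxed{\,Q_tM_tN_t=E_t.\,} \tag{3.3}$$

The diagonal of $E_t$ is zero. Hence (2.1), (3.1) and (3.3) give the exact equations

$$(Q_t\circ N_t')(P_t-\Psi)=\operatorname{dg}\big(Q_t(S_t-\Sigma)N_t\big),\qquad A_t-A_0=M_t-Q_tM_tN_t. \tag{3.4}$$

Divide them by $t$ and let $t\downarrow0$. If $Q\circ Q$ is nonsingular, then $(Q_t\circ N_t')^{-1}\to(Q\circ Q)^{-1}$, and the first equation shows that $IF(x,P,G)$ exists. Whenever it exists, the two equations become

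$$(Q\circ Q)\,IF(x,P,G)=\operatorname{dg}\big(Q\,IF(x,S,G)\,Q\big), \tag{3.5}$$

$$IF(x,A,G)=M-QMQ,\qquad\text{where } M=IF(x,S,G)-\operatorname{diag}(IF(x,P,G)). \tag{3.6}$$

This completes the derivation for the PFA functional.

Individual eigenpairs now follow by the textbook argument, which we include for completeness. Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $A_0$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k>0=\lambda_{k+1}=\dots=\lambda_p$. Suppose that $j\le k$ and that $\lambda_j$ is simple. Let $\lambda_j(t)$ be the $j$th largest eigenvalue of $A_t$, so that $\lambda_j(t)\to\lambda_j$, and let $v_j(t)$ be a corresponding unit eigenvector with $v_j'v_j(t)\ge0$. For every $q$,

$$(\lambda_j(t)-\lambda_q)\,v_q'v_j(t)=v_q'(A_t-A_0)v_j(t). \tag{3.7}$$

The right-hand side is $O(t)$ by (3.6). Thus $v_q'v_j(t)=O(t)$ for $q\ne j$, and the unit length gives $v_j'v_j(t)=1+O(t^2)$. Dividing (3.7) by $t$ and using (3.6) with $Qv_j=0$, we find

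$$IF(x,\lambda_j,G)=v_j'Mv_j,\qquad IF(x,v_j,G)=\sum_{q\ne j}\frac{v_q'Mv_j}{\lambda_j-\lambda_q}\,v_q. \tag{3.8}$$

We have proved the following result.

**Theorem.** *Suppose that (2.2) holds with $\operatorname{rank}\Lambda=k$, that $IF(x,S,G)$ exists, and that (C) holds. The last condition is satisfied by every identified model with $\Psi>0$.*

1. *If $Q\circ Q$ is nonsingular, then $IF(x,P,G)$ exists.*
2. *Whenever $IF(x,P,G)$ exists, it satisfies (3.5). In that case $IF(x,A,G)$ exists and equals (3.6), and each simple positive eigenvalue of $A_0$ and its eigenvector have the influence functions (3.8).*

Formulas (3.8) are (4.5) and (4.6) of [8]. The appendix shows that (3.6) is their (4.10), and that (3.5) is their system $(I-B)\,IF(x,P,G)=b(x)$, with $I-B=Q\circ Q$. Thus the condition in part 1 is exactly the condition for their system to have a unique solution.

### 3.2. Classical and robust scatter matrices

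In this subsection the model is identified, $\Psi>0$, and $Q\circ Q$ is nonsingular. Each influence function in the theorem is then the image of $IF(x,S,G)$ under a linear map that depends neither on $x$ nor on the choice of $S$.

If $G$ has mean $\mu$ and covariance matrix $\Sigma$, the classical covariance functional has $IF(x,S^c,G)=(x-\mu)(x-\mu)'-\Sigma$. Since $\operatorname{dg}(Q\Sigma Q)=(Q\circ Q)\Psi$, we obtain

$$IF(x,P^c,G)=(Q\circ Q)^{-1}(y\circ y)-\Psi,\qquad y=Q(x-\mu). \tag{3.9}$$

At $x=\mu+re_j$, with $e_j$ a coordinate vector, this equals $r^2e_j-\Psi$. At $x=\mu+rv_1$ it equals $-\Psi$, and (3.6) gives $IF(x,A^c,G)=r^2v_1v_1'-A_0$. Both classical influence functions are therefore unbounded.

For the MCD we use the same input as [8]. Put $d^2(x)=(x-\mu)'\Sigma^{-1}(x-\mu)$, and let $G$ have a density proportional to $g(d^2(x))$, where $g$ has a strictly negative derivative. Let $S^r$ be the Fisher consistent MCD scatter functional with coverage $1-\alpha$, where $0<\alpha\le1/2$. Croux and Haesbroeck [2] showed that

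$$IF(x,S^r,G)=h(x)(x-\mu)(x-\mu)'+w(d(x))\Sigma,\qquad h(x)=c\,\mathbf 1\{d(x)\le q_\alpha\}, \tag{3.10}$$

for constants $c,q_\alpha$ and a bounded real function $w$. This is bounded in $x$. By linearity, so are all the influence functions of the MCD-based PFA.

The theorem also applies with a correlation functional $R$ in place of $S$. Suppose that the assumptions of this subsection hold for $R(G)$. The smooth map from scatter matrices to correlation matrices is constant on rays, so its derivative at $\Sigma$ sends $\Sigma$ to zero. By (3.10), $IF(x,S^r,G)$ and $h(x)IF(x,S^c,G)$ differ by a multiple of $\Sigma$. Hence $IF(x,R^r,G)=h(x)IF(x,R^c,G)$, and linearity yields

$$IF(x,T^r,G)=h(x)\,IF(x,T^c,G) \tag{3.11}$$

for $T=P$ and $T=A$, and for $T=\lambda_j$ and $T=v_j$ when $\lambda_j$ is simple and positive. This recovers the finding of [8] that points with $d(x)>q_\alpha$ have zero influence on robust PFA based on correlations.

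## 4. Examples

**Example 1.** As in Example 2 of [8], take $\mu=0$ and $\Lambda=\Psi=(1,1,1)'$. The model is identified, because rank one forces $A_{11}=A_{12}A_{13}/A_{23}=1$, and likewise for $A_{22}$ and $A_{33}$. With $J$ the $3\times3$ matrix of ones,

$$Q=I-\tfrac13J,\qquad Q\circ Q=\tfrac13I+\tfrac19J,\qquad (Q\circ Q)^{-1}=3I-\tfrac12J.$$

Since $3y_1^2-\frac12\|y\|^2=(x_1-x_2)(x_1-x_3)$, the functions plotted in Figs. 4a and 4b of [8] are

$$IF(x,P_1^c,G)=(x_1-x_2)(x_1-x_3)-1,$$

$$IF(x,P_1^r,G)=h(x)(x_1-x_2)(x_1-x_3)+w(d(x)).$$

**Example 2.** Let $p=6$ and $k=2$, and let $\Sigma$ be block diagonal with two copies of the scatter matrix of Example 1. Any admissible $A$ in an exact fit has two nonzero diagonal blocks and zeros elsewhere. Each block must then have rank one, so the model is identified. The matrix $Q\circ Q$ is block diagonal and nonsingular. Here $\lambda_1=\lambda_2=3$, so the expression for $B$ in [8] involves a division by zero, whereas (3.5) and (3.6) still apply.

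## 5. Discussion

Positivity of $\Psi$ was used only to obtain $\operatorname{dg}(E_t)=0$. Without that equation, (3.5) can fail. If we set $\Psi_1=0$ in Example 1, then (3.9) has first component $-1$ at $x=(0,1,-1)'$, although $P_1$ cannot fall below zero.

Identity (3.3) also settles this boundary case, through the usual comparison of two variational inequalities. Suppose that the model is identified and that $\Gamma=Q\circ Q$ is nonsingular. Since $u'\Gamma u=\|Q\operatorname{diag}(u)Q\|^2$, the matrix $\Gamma$ is positive definite. We claim that $IF(x,P,G)$ is the unique minimizer $u^*$ of

$$\big\|Q\,(IF(x,S,G)-\operatorname{diag}(u))\,Q\big\|^2\quad\text{subject to } u_j\ge0\text{ whenever }\Psi_j=0. \tag{5.1}$$

The argument of Section 2 still gives $A_t\to A_0$ and $E_tA_t=0$, so (3.3) holds. Put

$$u_t=(P_t-\Psi)/t,\qquad \Gamma_t=Q_t\circ N_t',\qquad b_t=\operatorname{dg}(Q_t(S_t-\Sigma)N_t)/t.$$

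Then $\operatorname{dg}(E_t)/t=b_t-\Gamma_tu_t$. Moreover $\Gamma_t\to\Gamma$, and $b_t$ tends to the right-hand side $b$ of (3.5).

Let $\delta_t=u_t-u^*$. For small $t$ we have $\Psi+tu^*\ge0$, so optimality of $P_t$ gives $\delta_t'(b_t-\Gamma_tu_t)\ge0$. As $u_t$ is feasible in (5.1), optimality of $u^*$ gives $\delta_t'(\Gamma u^*-b)\ge0$. Adding the two inequalities,

$$\delta_t'\Gamma_t\delta_t\le\delta_t'\big(b_t-b-(\Gamma_t-\Gamma)u^*\big).$$

For small $t$ the left side is at least a fixed positive multiple of $\|\delta_t\|^2$, while the right side is $o(1)\|\delta_t\|$. Hence $\delta_t\to0$, as claimed. Formulas (3.6) and (3.8) then follow as before.

## Appendix

We check that (3.5) and (3.6) agree with the expressions in [8], which require $\lambda_1,\dots,\lambda_k$ to be distinct. This comparison is not used in the proof of the theorem.

Formula (4.10) of [8] is the product rule applied to $A_t=\sum_{l\le k}\lambda_l(t)v_l(t)v_l(t)'$. After inserting (3.8), its right-hand side is $F(M)$, where for symmetric $Z$

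$$F(Z)=\sum_{l\le k}(v_l'Zv_l)\,v_lv_l'+\sum_{l\le k}\sum_{q\ne l}\frac{\lambda_l}{\lambda_l-\lambda_q}\,(v_q'Zv_l)\,(v_qv_l'+v_lv_q').$$

Their equation (4.7) reads $IF(x,P,G)=\operatorname{dg}(IF(x,S,G)-F(M))$. They define $B$ and $b(x)$ by collecting its terms, that is,

$$Bu=\operatorname{dg}F(\operatorname{diag}(u)),\qquad b(x)=\operatorname{dg}\big(IF(x,S,G)-F(IF(x,S,G))\big).$$

The coefficient of $(v_q'Zv_l)v_qv_l'$ in $F(Z)$ is $0$ if $q,l>k$, and $1$ if $q=l\le k$. In all other cases it is

$$\frac{\lambda_l}{\lambda_l-\lambda_q}+\frac{\lambda_q}{\lambda_q-\lambda_l}=1.$$

Since $Q=\sum_{q>k}v_qv_q'$, this means $F(Z)=Z-QZQ$, in agreement with (3.6). By (2.1),

$$I-B=Q\circ Q,\qquad b(x)=\operatorname{dg}\big(Q\,IF(x,S,G)\,Q\big).$$
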